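\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\snorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\toP}{\stackrel{P}{\to}}
\newcommand{\toD}{\stackrel{D}{\to}}
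\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Correlation matrix of equi-correlated GARCH population:
spurious factors, power-law bulk, and phase transition of the second
largest eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bC$ be the sample correlation matrix of $N$ return series of length
$T$, where $N,T\to\infty$ and $T/N\to Q\in(0,\infty)$. Suppose that the series
are stationary GJR GARCH(1,1) processes with common coefficients and finite
variance, and that their innovations are normal with a constant
equi-correlation coefficient in $(0,1)$. The data then have the same first and
second moments as a sample from an equi-correlated normal population, whose
spectrum consists of one market eigenvalue and a Mar\v{c}enko-Pastur bulk. We
prove that, for any positive ARCH and GARCH coefficients, only the market
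eigenvalue survives of this picture. The limiting spectral distribution has a
power-law tail. For each fixed $k\ge2$, the $k$-th largest eigenvalue diverges,
and its eigenvector concentrates on a vanishing fraction of the series. We find
the joint limiting distribution of these eigenvalues; that of the second
largest is Fr\'echet. Their order is $N^\theta$ in one phase and
$N^\theta/\sqrt{\log N}$ in the other, where $\theta\in(0,1)$ is given by a
variational formula. The first phase contains the models with finite fourth
moment, and the second is reached as the persistence approaches one.
Consequently, eigenvalue clipping, the broken-stick rule and the information
criteria of Bai and Ng retain factors that the population correlation matrix
does not have.
\end{abstract}

\section{Introduction}

The eigenvalues of a sample correlation matrix of asset returns are used to
decide how many risk factors a market has, and which part of the matrix should
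be discarded before a portfolio is optimized. Both decisions need a description
of the eigenvalues that noise alone produces. The description in common use is
due to \citet{laloux}. It has been justified for returns that are independent
in time, whereas the models usually fitted to returns are of GARCH type. We
determine what becomes of it in a basic multivariate GARCH model with a market
mode.

We use the following notation. The $i$-th series is
$\bm x_i=[x_{i1},\dots,x_{iT}]^\top$ $(1\le i\le N)$. Let $\bP$ be the
orthogonal projection of $\R^T$ that subtracts the sample average. The
\emph{sample correlation matrix} is
\[
 \bC=\bY\bY^\top,\qquad \bY^\top=[\bm y_1,\dots,\bm y_N],\qquad
 \bm y_i=\bP\bm x_i/\norm{\bP\bm x_i}.
\]
Here $\norm{\cdot}$ is the Euclidean norm; for matrices it is the spectral
norm. For a nonnegative definite matrix $\mathbf B$, we write $F^{\mathbf B}$
for the empirical distribution function of its eigenvalues, and
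$\lambda_1(\mathbf B)\ge\lambda_2(\mathbf B)\ge\cdots$ for these eigenvalues
followed by zeros. The Mar\v{c}enko-Pastur distribution with index $Q$ and
scale $\sigma^2$ is $\MP_{Q,\sigma^2}$; its support ends at
$\sigma^2(1+Q^{-1/2})^2$. The matrix $\mathbf\Sigma_\rho$ has diagonal entries
$1$ and off-diagonal entries $\rho$. Limits are taken as $N,T\to\infty$ with
$T/N\to Q\in(0,\infty)$.

\citet{laloux} attributed $\lambda_1(\bC)$ to the market and fitted
$\MP_{T/N,\,1-\lambda_1(\bC)/N}$ to the other eigenvalues. \emph{Eigenvalue
clipping} \citep{bun} based on this fit treats the eigenvalues above
\begin{equation}\label{edge}
 \bigl(1-\lambda_1(\bC)/N\bigr)\bigl(1+\sqrt{N/T}\bigr)^2
\end{equation}
as signal and the rest as noise. For an equi-correlated normal population,
\eqref{edge} is asymptotically the edge of the noise.

\begin{proposition}[\citealp{AH,akama,AT}]\label{prop:iid}
If the vectors $[x_{1t},\dots,x_{Nt}]^\top$ are i.i.d.\
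$\mathrm N_N(\bm0,\mathbf\Sigma_\rho)$ with $0<\rho<1$, then, almost surely,
$F^{\bC}$ converges weakly to $\MP_{Q,1-\rho}$, $\lambda_1(\bC)/N\to\rho$, and
$\lambda_2(\bC)\to(1-\rho)(1+Q^{-1/2})^2$.
\end{proposition}

In the empirical part of \citet{akama}, however, S\&P500 returns are modelled
by GJR GARCH processes \citep{gjr} with equi-correlated innovations
\citep{EK}, and Proposition~\ref{prop:iid} does not apply to them. We study
this model with the equi-correlation coefficient held constant. It is a
constant conditional correlation model in the sense of \citet{bollerslev}.

\begin{definition}\label{def:model}
Fix $0<\rho<1$, $\alpha>0$, $\beta>0$ and $\gamma\ge0$ with
$\omega:=1-\alpha-\beta-\gamma/2>0$. Let $f_t,e_{it}$
$(i\ge1,\ t\in\mathbb Z)$ be independent standard normal variables. The
\emph{equi-correlated GARCH population} is
\[
 x_{it}=\sqrt{h_{it}}\,z_{it},\qquad
 z_{it}=\sqrt\rho f_t+\sqrt{1-\rho}\,e_{it},\qquad
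 h_{i,t+1}=\omega+A_{it}h_{it},
\]
where $A_{it}=\beta+(\alpha+\gamma1_{z_{it}<0})z_{it}^2$, and
$h_{it}=\omega\sum_{j\ge0}A_{i,t-1}\cdots A_{i,t-j}$ is the stationary
solution.
\end{definition}

The choice of $\omega$ gives $\E x_{it}^2=1$. Since $\bC$ is invariant under
shifting and scaling of each series, means and intercepts that depend on $i$
are also covered. We write $\E_f$ and $\Prb_f$ for expectation and probability
given $f=(f_t)_{t\in\mathbb Z}$. Under $\Prb_f$ the series are i.i.d., and we
drop the index $i$ for a generic one. Returns at different times are
uncorrelated, and the population correlation matrix is exactly
$\mathbf\Sigma_{\rho_*}$, where
\[
 \rho_*=\E(\E_fx_0)^2=\rho\,\E\bigl(\E_f\sqrt{h_0}\bigr)^2\in(0,\rho).
\]
Thus first and second moments do not distinguish this population from that of
Proposition~\ref{prop:iid}.

For $0<r\le1$, let $\kappa(r)>1$ be the unique positive solution of
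\begin{equation}\label{kappa}
 \E\bigl[(\E_fA_0^r)^{\kappa(r)}\bigr]=1 .
\end{equation}
Define
\begin{equation}\label{theta}
 \theta=\min_{0<r\le1}\Bigl(1-r+\frac1{\kappa(r)}\Bigr).
\end{equation}
By Lemma~\ref{lem:g} below, $0<\theta<1$ and the minimizer $s$ is unique. Put
\[
 \kappa=\kappa(s),\qquad b_N=\frac NT\cdot\frac{T^\theta}{\ell},\qquad
 \ell=\begin{cases}1&(s=1),\\ \sqrt{\log T}&(s<1).\end{cases}
\]
Finally, for $L\ge1$, define $\bm\xi\in\R^L$ and a random $L\times L$ matrix by
\[
 \xi_t=(A_1\cdots A_{t-1})^{1/2}z_t\quad(1\le t\le L),\qquad
 \bK_L=\E_f\bigl[\norm{\bm\xi}^{2s-2}\bm\xi\bm\xi^\top\bigr].
\]
By a \emph{test function} we mean a continuous
$\varphi:[0,\infty)\to[0,\infty)$ that vanishes near $0$ and is constant near
$\infty$.

\begin{theorem}\label{thm:main}
For every equi-correlated GARCH population, the following hold.
\begin{enumerate}
\item\label{m1} $\lambda_1(\bC)/N\toP\rho_*$.
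\item\label{m2} There are random variables
$\infty>\Lambda_1\ge\Lambda_2\ge\cdots>0$ such that, for every fixed $k$,
\[
 b_N^{-1}\bigl(\lambda_2(\bC),\dots,\lambda_{k+1}(\bC)\bigr)
 \toD(\Lambda_1,\dots,\Lambda_k).
\]
Their law is determined by
$\E\exp(-\sum_k\varphi(\Lambda_k))=\exp(-\lim_{L\to\infty}\Psi_L(\varphi))$
for test functions $\varphi$, where
\[
 \Psi_L(\varphi)=\frac{c_*}{L}\int_0^\infty
 \E\bigl[1-e^{-\Tr\varphi(y\bK_L)}\bigr]\,\kappa y^{-\kappa-1}\,dy
\]
and $c_*\in(0,\infty)$ is the constant \eqref{cstar}. In particular,
\[
 \Prb\bigl(\lambda_2(\bC)\le yb_N\bigr)\to\exp(-Hy^{-\kappa})\quad(y>0),\qquad
 H=c_*\lim_{L\to\infty}\frac{\E\norm{\bK_L}^\kappa}{L}\in(0,\infty).
\]
\item\label{m3} Let $\bm u_k$ be a unit eigenvector for $\lambda_k(\bC)$. With
a suitable sign, $\norm{\bm u_1-N^{-1/2}[1,\dots,1]^\top}\toP0$. There is
$c>0$ such that, for every fixed $k\ge2$, the sum of the
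$\lceil N^{1-c}\rceil$ largest squared entries of $\bm u_k$ tends to $1$ in
probability.
\end{enumerate}
\end{theorem}

So an exchangeable population with a single factor produces arbitrarily many
diverging eigenvalues, and their eigenvectors look like small sectors. No heavy
tail has to be assumed: by taking $\alpha$ and $\gamma$ small, we can give the
returns as many finite moments as we like.

\begin{corollary}\label{cor}
For every equi-correlated GARCH population there is $c>0$ such that, for every
fixed $k_{\max}\ge1$, the following hold with probability tending to one.
\begin{enumerate}
\item At least $cN$ eigenvalues of $\bC$ exceed \eqref{edge}.
\item The broken-stick rule, which retains components as long as
$\lambda_k(\bC)>\sum_{j=k}^N1/j$, retains more than $k_{\max}$ of them.
\item The criteria $IC_{p1},IC_{p2},IC_{p3}$ of \citet{BN}, applied to the
standardized data with at most $k_{\max}$ factors, select $k_{\max}$.
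\item The ratio $\lambda_k(\bC)/\lambda_{k+1}(\bC)$ of \citet{ahn} is maximized
over $1\le k\le k_{\max}$ at the correct value $k=1$.
\end{enumerate}
\end{corollary}

For the population of Proposition~\ref{prop:iid}, the broken-stick rule is
consistent \citep{AT}. That population is recovered by dividing $x_{it}$ by the
true $\sqrt{h_{it}}$, so the failures above are caused by volatility clustering.

Let us compare these results with earlier ones. \citet{BM} found limiting
spectral distributions for nonlinear time series that are independent of each
other. For the scalar BEKK model, \citet{DZ} gave conditions under which the
bulk is, or is not, that of i.i.d.\ data. \citet{HM} obtained Poisson limits
for sample covariance matrices of stochastic volatility models with
heavy-tailed noise, where the diagonal dominates; a correlation matrix has no
such diagonal. Spurious factors are known to arise from nonstationarity
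\citep{OW}. Closest to Theorem~\ref{thm:main} is the work of \citet{hu} on
sample covariance matrices of i.i.d.\ elliptical observations, where each
spurious eigenvalue comes from one observation with a large radius. Our
population is stationary and has no common radius. Its common volatility is
produced by the recursions, comes in bursts, and is carried by few of the
series. Also close is the work of \citet{li} on sample correlation matrices of
i.i.d.\ heavy-tailed entries, where outliers come from several large entries
in one column. The phase $s<1$ can be viewed as a version of that mechanism in
which a power of $N$ entries are large together. To our knowledge, the
exponent \eqref{theta}, its transition and the limit laws are new.

Our results are asymptotic, and they do not cover a time-varying $\rho$ or
coefficients $\alpha,\beta,\gamma$ that depend on $i$. In the twelve datasets
of \citet{akama}, $\lambda_1(\bC)/N$ exceeds the average fitted
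equi-correlation, whereas $\rho_*<\rho$. Our model therefore does not explain
that gap.

The paper proceeds as follows. Section~\ref{sec:bulk} describes the bulk
eigenvalues. Section~\ref{sec:phase} shows that both $s=1$ and $s<1$ occur.
Theorem~\ref{thm:main}, Corollary~\ref{cor} and Theorem~\ref{thm:bulk} are
proved in Sections~\ref{proof:main}, \ref{proof:cor} and~\ref{proof:bulk}.

\section{From Mar\v{c}enko-Pastur distribution to power law in limit}
\label{sec:bulk}

We recall the Mar\v{c}enko-Pastur distribution with a random scale.

\begin{proposition}[\citealp{SB}]\label{prop:SB}
Let $\nu$ be a probability measure on $[0,\infty)$. Let $d_t\sim\nu$ and
$\bm g_t\sim\mathrm N_N(\bm0,\mathbf I)$ all be independent. The empirical
spectral distribution of $T^{-1}\sum_{t=1}^Td_t\bm g_t\bm g_t^\top$ almost
surely converges weakly to a distribution $\MP_{Q,\nu}$. Its Stieltjes
transform $G(\zeta)$, $\operatorname{Im}\zeta>0$, is the unique solution with
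$\operatorname{Im}G>0$ of
\begin{equation}\label{MPeq}
 \frac1G=-\zeta+\int\frac{y\,\nu(dy)}{1+yG/Q}.
\end{equation}
\end{proposition}

For our population, $\nu$ is the limiting spectral distribution of the
covariance matrix in time of one series, given the market innovations:
\[
 \bG=[\Gamma_{tt'}]_{1\le t,t'\le T},\qquad
 \Gamma_{tt'}=\Cov_f(x_t,x_{t'}).
\]

\begin{theorem}\label{thm:bulk}
For every equi-correlated GARCH population, $F^{\bG}$ converges weakly in
probability to a deterministic probability measure $\nu$, and $F^{\bC}$
converges weakly in probability to $\MP_{Q,\nu}$. There are $c,C>0$ such that
\[
 cy^{-\kappa(1)}\le1-\MP_{Q,\nu}(y)\le Cy^{-\kappa(1)}\qquad(y\ge1).
\]
\end{theorem}

In the excluded cases $\rho=0$ and $\alpha=\gamma=0$, we have
$\bG=(1-\rho)\mathbf I$, and the proof of the first assertion gives
$\MP_{Q,1-\rho}$. The power law thus needs both the market mode and the
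volatility feedback. A power-law bulk was derived earlier by \citet{BBP} for
i.i.d.\ Student observations.

\begin{example}
If $\gamma=0$, then $\E_fA_0=\beta+\alpha(1-\rho)+\alpha\rho f_0^2$. Hence
$\kappa(1)$ is the tail index of the conditional variance of a univariate
GARCH(1,1) process with coefficients $\alpha\rho$ and $\beta+\alpha(1-\rho)$.
The limiting spectral distribution has infinite variance if and only if
$(\alpha+\beta)^2+2\alpha^2\rho^2\ge1$.
\end{example}

\section{Phase transition of growth rate of second largest eigenvalue}
\label{sec:phase}

Write $a_t(r)=\E_fA_t^r$. It is a continuous, unbounded function of $f_t$, is
at least $\beta^r$, and has moments of all orders. The set of $r>0$ with
$\E A_0^r<1$ is an interval $(0,r_0)$, and $r_0>1$ because $\E A_0=1-\omega$.
For such $r$, the convex function $k\mapsto\E a_0(r)^k$ equals $1$ at $0$, is
less than $1$ at $1$, and tends to infinity. So \eqref{kappa} defines
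$\kappa(r)>1$ on $(0,r_0)$. Put $g(r)=1/\kappa(r)$.

\begin{lemma}\label{lem:g}
On $(0,r_0)$, $g$ is smooth and strictly convex, $g(r)/r$ is strictly
increasing, and
\begin{equation}\label{gprime}
 g'(r)=\frac{\E[a_0(r)^{\kappa(r)-1}A_0^r\log A_0]}
 {\kappa(r)\,\E[a_0(r)^{\kappa(r)}\log a_0(r)]},
\end{equation}
with a positive denominator. The minimum in \eqref{theta} is attained at a
unique $s$, and $0<\theta<1$. Either $s=1$ and $g'(1)\le1$, or $s<1$ and
$g'(s)=1$.
\end{lemma}

\begin{proof}
The derivative of $k\mapsto\E a_0(r)^k$ at $\kappa(r)$ is positive, so the
implicit function theorem gives smoothness and \eqref{gprime}. Let $r$ be the
midpoint of $r_1\ne r_2$, and $\bar g=(g(r_1)+g(r_2))/2$. Since $A_0$ is
nondegenerate given $f$, we have $a_0(r)^2<a_0(r_1)a_0(r_2)$. H\"older's
inequality with exponents $2\bar g/g(r_1)$ and $2\bar g/g(r_2)$ yields
$\E a_0(r)^{1/\bar g}<1$, that is, $g(r)<\bar g$. Since $a_0(r)^{1/r}$ is
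strictly increasing in $r$, $r\kappa(r)$ is strictly decreasing. In particular
$g(0+)=0$. Hence the positive, strictly convex function $1-r+g(r)$ tends to $1$
as $r\downarrow0$ and equals $g(1)<1$ at $r=1$. The remaining assertions follow.
\end{proof}

\begin{theorem}\label{thm:phase}
For an equi-correlated GARCH population, the following hold.
\begin{enumerate}
\item If $g'(1)\le1$, then $\lambda_2(\bC)$ has exact order $N^{1/\kappa(1)}$
in probability. This is the case whenever $\E A_0^2<1$, that is, whenever the
returns have a finite fourth moment.
\item If $g'(1)>1$, then $\lambda_2(\bC)$ has exact order
$N^\theta/\sqrt{\log N}$ in probability, and $1/\kappa<\theta<1/\kappa(1)$. For
any fixed $\rho,\alpha,\gamma$, this is the case when $\beta$ is sufficiently
close to $1-\alpha-\gamma/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The orders and the inequalities follow from Theorem~\ref{thm:main} and
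Lemma~\ref{lem:g}. If $\E A_0^2<1$, then $r_0>2$ and $g'(1)<g(2)-g(1)<1$. As
$\beta\uparrow1-\alpha-\gamma/2$, we have $\E a_0(1)\to1$ and $\kappa(1)\to1$.
By \eqref{gprime}, $g'(1)$ tends to
$\E[A_0\log A_0]/\E[a_0(1)\log a_0(1)]$, evaluated at the limiting $\beta$. By
the strict Jensen inequality, the denominator is positive and the numerator is
larger.
\end{proof}

In the first phase, the order of $\lambda_2(\bC)$ is the one obtained by
extrapolating the tail in Theorem~\ref{thm:bulk}. In the second, this
extrapolation is too large by a power of $N$. Here is an informal explanation.
The squared norm of the $t$-th column of $\bY$ is roughly
$N\E_f\min(x_t^2/T,1)$, which is at most $NT^{-r}\E_f|x_t|^{2r}$ for every
$r\le1$. The maximum of this bound over $t\le T$ has order $N^{1-r+g(r)}$, and
$s$ is the best $r$. When $s<1$, the series that carry a burst have $h_{it}$ of
order $T$, so the burst inflates their sample variances and the normalization
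caps their contribution. This resembles the freezing transition of the random
energy model \citep{derrida}.

\section{Proof of Theorem~\ref{thm:main}}\label{proof:main}

Throughout this section,
\[
 a_t=a_t(s),\qquad m=T^{1/\kappa},\qquad D=N/b_N=\ell T^s/m,\qquad
 n=\lceil\log^2T\rceil .
\]
Thus $D\to\infty$ and $D/T=O(T^{-\theta/2})$. The letters $c,C$ denote positive
constants that depend only on $\rho,\alpha,\beta,\gamma,Q$. Inequalities are
asserted for $T$ sufficiently large, with all other parameters fixed.

We first bound the size of the bursts by a Markov chain, and then find their
exact tail. Next we show that, apart from the market mode, the large
eigenvalues of $\bC$ are those of a block diagonal matrix indexed by time. A
Poisson approximation for the blocks finishes the proof. The use of blocks of
length $L\to\infty$ goes back to \citet{pickands}, and the clustering of ARCH
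extremes to \citet{dehaan}.

\subsection{A dominating Markov chain}

We use the following case of Goldie's implicit renewal theorem, which extends
a result of \citet{kesten}.

\begin{proposition}[{\citealp[Theorem~2.3]{goldie}}]\label{prop:goldie}
Let $a>0$ have moments of all positive orders, let $\log a$ be nonarithmetic,
and let $\E a^k=1$ for some $k>1$. Let $Z\ge0$ be independent of $a$, with
$\E Z^{k-1}<\infty$. Suppose that $aZ<Z'\le aZ+1$ for some $Z'$ with the same
law as $Z$. Then
\[
 \lim_{y\to\infty}y^k\Prb(Z>y)
 =\frac{\E[Z'^k-(aZ)^k]}{k\,\E[a^k\log a]}\in(0,\infty).
\]
\end{proposition}

Define
\[
 U_t=\sum_{j\ge0}(a_ta_{t-1}\cdots a_{t-j+1})^{1/2}=1+a_t^{1/2}U_{t-1},\qquad
 Z_t=\E_fh_t^s .
\]
By Minkowski's inequality, $U_t$ has finite moments of order less than
$2\kappa$. By the subadditivity of $y\mapsto y^s$, we have $Z_{t+1}\le U_t^2$
and $a_tZ_t<Z_{t+1}\le a_tZ_t+1$. Proposition~\ref{prop:goldie} gives
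\begin{equation}\label{tails}
 \Prb(U_0^2>y)\le Cy^{-\kappa}\quad(y>0),\qquad
 \lim_{y\to\infty}y^\kappa\Prb(Z_0>y)=c_Z\in(0,\infty).
\end{equation}

Put $\Pi_j=A_{-1}\cdots A_{-j}$ and $S_j=\log(a_{-1}\cdots a_{-j})$, so that
$h_0=\omega\sum_{j\ge0}\Pi_j$ and $U_{-1}=\sum_{j\ge0}e^{S_j/2}$. Given $f$,
let $\tilde\Prb$ be the law under which the $A_{-k}$ are independent and
$A_{-k}$ has density $A_{-k}^s/a_{-k}$ with respect to $\Prb_f$. Since
$\alpha x_t^2\le h_{t+1}$ and $\alpha<1$,
\begin{equation}\label{w}
 D\,\E_f\min(x_t^2/T,1)\le w_t:=\alpha^{-1}D\,\E_f\min(h_{t+1}/T,1).
\end{equation}

\begin{lemma}\label{lem:dom}
For each $t$, with probability at least $1-2T^{-3}$,
\begin{equation}\label{dom}
 w_t\le CU_t^2/m+m^{-1/3}.
\end{equation}
\end{lemma}

\begin{proof}
By stationarity, take $t=-1$. If $s=1$, then $w_{-1}\le Z_0/(\alpha m)$ and we
are done. Let $s<1$ and $\phi(u)=\min(e^{(1-s)u},e^{-su})\le1$. By
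subadditivity,
\[
 \alpha w_{-1}\le D\sum_{j\ge0}\E_f\min(\Pi_j/T,1)
 =\frac\ell m\sum_{j\ge0}e^{S_j}\,\tilde\E\,\phi(\log\Pi_j-\log T).
\]
Let $j_0=\lceil c_0\log T\rceil$. For a small $c_0>0$, the moment of order
$8\kappa$ of $\sum_{j<j_0}e^{S_j}$ is at most $T$. So this sum is at most
$\sqrt m$ with probability at least $1-T^{-3}$, and then the terms $j<j_0$
contribute at most $\ell/\sqrt m\le\alpha m^{-1/3}$.

Choose $C_0$ so large that $2^{j_0}\Prb(|f_0|>C_0)^{j_0/2}\le T^{-3}$. With
probability at least $1-T^{-3}$, at least half of the $k\le j_0$ have
$|f_{-k}|\le C_0$. For these $k$, the $\tilde\Prb$-probabilities of
$\log A_{-k}\le\log\beta+1$ and of $\log A_{-k}\ge\log\beta+3$ are both at
least $c$, by continuity. The Kolmogorov--Rogozin inequality
\citep[Chapter~2]{petrov} states that
$\mathcal Q(\sum X_k)\le C(\sum(1-\mathcal Q(X_k)))^{-1/2}$ for independent
$X_k$, where $\mathcal Q(X)=\sup_y\Prb(y\le X\le y+1)$. Hence, for $j\ge j_0$,
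$\log\Pi_j$ lies in any unit interval with $\tilde\Prb$-probability at most
$C/\ell$. As $\phi$ decays exponentially in both directions,
$\tilde\E\phi(\log\Pi_j-\log T)\le C/\ell$. Finally,
$\sum_je^{S_j}\le U_{-1}^2$.
\end{proof}

Fix an integer $p>2\kappa$. For $L\ge1$, let $J=\lceil T/L\rceil$ and divide
$\{1,\dots,JL\}$ into consecutive \emph{windows} $I_1,\dots,I_J$ of $L$ times.
Write $j\sim j'$ if $j\ne j'$ and the distance between $I_j$ and $I_{j'}$ is at
most $n$. Put
\[
 u_t=\min(U_t/\sqrt m,1),\qquad \bar u_j=\sum_{t\in I_j}u_t .
\]

\begin{lemma}\label{lem:Xi}
There are functions $\Xi,\Xi'$ of $f$, with $\E\Xi\le C$ and $\E\Xi'\le C/L$,
such that
\[
 \sum_j\bar u_j^{\,p+1}\le\Xi,\qquad
 \Bigl(\sum_{t\in I}u_t\Bigr)^{p+1}\le\Xi,\qquad
 \sum_{j\sim j'}\bar u_j^{\,p}\bar u_{j'}\le\Xi'
\]
for every interval $I\subset\{1,\dots,JL\}$ of at most $3n$ times.
\end{lemma}

\begin{proof}
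By \eqref{tails} and $1<2\kappa<p$, both $\E u_0^p$ and
$\E[u_0^pU_0/\sqrt m]$ are at most $C/T$. Let $\varrho=\E a_0^{1/2}<1$. For
$d\ge0$, we have $U_d=(a_1\cdots a_d)^{1/2}U_0+U'$, where $U'$ depends only on
$f_1,\dots,f_d$ and $\E U'\le C$. Since $u_d^p\le U_d/\sqrt m$,
\[
 \E[u_0^pu_d^p]\le CT^{-1}(\varrho^d+m^{-1/2}).
\]
For $t_0\le\dots\le t_p=t_0+d$, apply H\"older's inequality to the $p$ factors
$u_{t_0}u_{t_p},u_{t_1},\dots,u_{t_{p-1}}$. This gives
\[
 \E[u_{t_0}\cdots u_{t_p}]\le CT^{-1}(\varrho^{d/p}+m^{-1/(2p)}).
\]
Let $\Xi$ be the sum of $u_{t_0}\cdots u_{t_p}$ over all $(p+1)$-tuples in
$\{1,\dots,JL\}$ of diameter at most $3n$. Let $\Xi'$ be the sum over those of
them that are not contained in one window. The three inequalities hold by
expansion. There are at most $C(d+1)^{p-1}$ tuples with a given minimum and
diameter $d$. There are $JL$ possible minima for $\Xi$, and at most $Jd$ for
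$\Xi'$. Summing over $d\le3n$ gives the bounds on the expectations.
\end{proof}

\subsection{Exact tail of the size of a burst}

For $v>0$, define
\[
 R_t(v)=D\,\E_f\frac{vh_t}{T+vh_t},\qquad R_t=R_t(1).
\]
Then $R_t(v)\le(1+v)R_t$ and $R_t\le w_{t-1}$. Moreover,
\begin{equation}\label{Rbound}
 T\,\Prb(R_0>y)\le C(1+y^{-3\kappa})\qquad(y>0).
\end{equation}
For $y\ge2m^{-1/3}$, this follows from Lemma~\ref{lem:dom} and \eqref{tails}.
For smaller $y$, it holds because $T=m^\kappa$.

\begin{lemma}\label{lem:tail}
There is $c_*\in(0,\infty)$ such that, for all $v,y>0$,
\[
 T\,\Prb(R_0>y)\to c_*y^{-\kappa},\qquad
 T\,\Prb\bigl(|R_0(v)-v^sR_0|>y\bigr)\to0 .
\]
\end{lemma}

\begin{proof}
Call an event \emph{negligible} if its probability is $o(1/T)$.

(a) \emph{Change of measure.} Let $\Delta=(\log T)^{1/4}$ and
$\tau=\inf\{j:S_j>\log m-\Delta\}$. Under $\hat\Prb$, let $f_{-1},f_{-2},\dots$
be i.i.d., with $f_{-k}$ having density $a_{-k}^\kappa$ with respect to the
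standard normal law. Then $S_j$ has a positive drift. For a nonnegative $Y$
determined by $f_{-1},\dots,f_{-\tau}$,
\begin{equation}\label{wald}
 \E[Y1_{\tau<\infty}]=\hat\E[Ye^{-\kappa S_\tau}].
\end{equation}
In particular, $T\,\Prb(\tau<\infty)\le e^{\kappa\Delta}$. Under $\Prb$, given
$\tau<\infty$ and $f_{-1},\dots,f_{-\tau}$, the variables $f_{-\tau-k}$
$(k\ge1)$ are i.i.d.\ standard normal. Put
\[
 \Theta=e^{S_\tau}Z_{-\tau}/m\ \le\ \Theta'=e^{S_\tau}U_{-\tau-1}^2/m,
\]
with $\Theta=\Theta'=0$ if $\tau=\infty$. By \eqref{tails} and \eqref{wald},
for every event $\mathcal B$ determined by $f_{-1},\dots,f_{-\tau}$,
\begin{equation}\label{Theta}
 T\,\Prb(\mathcal B,\ \Theta'>y)\le Cy^{-\kappa}\hat\Prb(\mathcal B).
\end{equation}

(b) \emph{Factorization.} Since $\E\sum_{j>n}e^{S_j/2}\le C\varrho^n$, outside
a negligible event we have
\begin{equation}\label{early}
 \sum_{j<\tau}e^{S_j/2}\le(n+1)\sqrt m\,e^{-\Delta/2}+1=o(\sqrt{m/\ell}).
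\end{equation}
Together with Lemma~\ref{lem:dom}, this gives, outside a negligible event,
\begin{equation}\label{crude}
 R_0(v)\le C(1+v)\Theta'+o(1).
\end{equation}
On $\{\tau<\infty\}$, we have
$h_0=\omega\sum_{j<\tau}\Pi_j+\Pi_\tau h_{-\tau}$. The function $y/(1+y)$ is
increasing, subadditive and at most $y^s$. So the first term of $h_0$ changes
$R_0(v)$ by at most $v^s\ell m^{-1}\sum_{j<\tau}e^{S_j}$, which is $o(1)$ by
\eqref{early}. Therefore
\begin{equation}\label{factor}
 R_0(v)=\Theta\,\ell\,\tilde\E\,\chi_v(\log\Pi_\tau+X-\log T)+o(1),\qquad
 \chi_v(u)=\frac{ve^{(1-s)u}}{1+ve^u}\le v^s .
\end{equation}
Here $X$ is independent of $\Pi_\tau$, and has the law of $\log h_{-\tau}$
under the measure with density $h_{-\tau}^s/Z_{-\tau}$ with respect to
$\Prb_f$.

Take $r\in(1,r_0)$, so that $\E h_0^r<\infty$. Since $h_{-\tau}\ge\omega$,
\[
 \tilde\Prb(|X|>\Delta^{3/2})\le Ce^{-(r-s)\Delta^{3/2}}\E_fh_{-\tau}^r .
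\]
By Markov's inequality and $T\,\Prb(\tau<\infty)\le e^{\kappa\Delta}$, the
event that $\tau<\infty$ and $\E_fh_{-\tau}^r>e^{(r-s)\Delta^{3/2}/2}$ is
negligible. Outside it,
\begin{equation}\label{Xsmall}
 \tilde\Prb(|X|>\Delta^{3/2})=o(1/\ell).
\end{equation}

(c) \emph{A local limit theorem given $f$.} Let $M_j$ and $V_j$ be the mean and
variance of $\log\Pi_j$ under $\tilde\Prb$, and let $\Phi$ be the standard
normal distribution function. We claim that, for $\hat\Prb$-almost every $f$,
the $\tilde\Prb$-density of $(\log\Pi_j-M_j)/\sqrt{V_j}$ converges uniformly
to $\Phi'$.

Indeed, by the strong law of large numbers under $\hat\Prb$, $V_j/j$ has a
positive constant limit and the Lyapunov ratio is eventually at most
$Cj^{-1/2}$. So the characteristic function at $u$ tends to $e^{-u^2/2}$, and
has modulus at most $e^{-u^2/3}$ for $|u|\le c\sqrt{V_j}$
\citep[Chapter~5]{petrov}. Under $\tilde\Prb$, $\log A_{-k}$ has a density
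whose only singularity is of inverse square root type, at $\log\beta$. The
density is in $L^{3/2}$, so its characteristic function $\psi_k$ is in $L^3$,
and $\sup_{|u|\ge c}|\psi_k(u)|<1$. Thus $\psi_1\psi_2\psi_3$ is integrable,
and $\prod_{k=4}^j\sup_{|u|\ge c}|\psi_k(u)|$ decays exponentially in $j$, by
the strong law again. Hence
$\sqrt{V_j}\int_{|u|\ge c}|\psi_1\cdots\psi_j|\,du\to0$, and Fourier inversion
proves the claim.

Under $\hat\Prb$, $\tau/\log T$ tends almost surely to a positive constant, and
the overshoot $S_\tau-\log m+\Delta$ is tight. So $V_\tau/\log T\to\sigma^2$
for a constant $\sigma>0$, and $\kappa S_\tau=\log T+O_P(\Delta)$. By
\eqref{gprime}, $M_j-\kappa g'(s)S_j$ is a centered random walk under
$\hat\Prb$, and its steps have finite variance. By Anscombe's central limit
theorem for randomly stopped sums,
\[
 \Upsilon_T:=(\log T-M_\tau)/\sqrt{V_\tau}\ \toD\ \Upsilon .
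\]
Here $\Upsilon$ is a centered, possibly degenerate, normal variable if
$g'(s)=1$, and $\Upsilon=+\infty$ if $g'(s)<1$. By Lemma~\ref{lem:g}, these are
the only cases, and the second requires $s=1$. Define the bounded function
\[
 q=\Phi\quad(s=1),\qquad q=\frac{\pi}{\sigma\sin\pi s}\,\Phi'\quad(s<1).
\]
If $s=1$, then $\chi_v(-\infty)=v$ and $\chi_v(+\infty)=0$. If $s<1$, then
$\int\chi_v=v^s\pi/\sin\pi s$. As $\Delta^{3/2}=o(\sqrt{\log T})$, the claim
implies in both cases that, $\hat\Prb$-almost surely,
\begin{equation}\label{llt}
 \sup_{|u|\le\Delta^{3/2}}
 \bigl|\ell\,\tilde\E\chi_v(\log\Pi_\tau+u-\log T)-v^sq(\Upsilon_T)\bigr|\to0 .
\end{equation}

(d) \emph{Conclusion.} Let $\mathcal B_T$ be the event that the left side of
\eqref{llt} exceeds $\delta_T$, where $\delta_T\to0$ so slowly that
$\hat\Prb(\mathcal B_T)\to0$. Discard the negligible events above. Outside
$\mathcal B_T$, \eqref{crude}--\eqref{Xsmall} give
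$|R_0(v)-v^sq(\Upsilon_T)\Theta|\le o(1)(1+\Theta')$. On $\mathcal B_T$, this
difference is at most $C(1+v)\Theta'+o(1)$ by \eqref{crude}. Applying
\eqref{Theta} in both cases, we get
\[
 T\,\Prb\bigl(|R_0(v)-v^sq(\Upsilon_T)\Theta|>y\bigr)\to0\qquad(v,y>0).
\]
Write $\bar F(y)=\Prb(Z_0>y)$. Since $me^{-S_\tau}\to\infty$ in
$\hat\Prb$-probability, \eqref{wald}, \eqref{tails} and bounded convergence
give
\[
 T\,\Prb\bigl(q(\Upsilon_T)\Theta>y\bigr)
 =\hat\E\Bigl[(me^{-S_\tau})^\kappa\,
 \bar F\Bigl(\frac{yme^{-S_\tau}}{q(\Upsilon_T)}\Bigr)\Bigr]\to c_*y^{-\kappa},
\]
where
\begin{equation}\label{cstar}
 c_*=c_Z\,\E\,q(\Upsilon)^\kappa\in(0,\infty).
\end{equation}
Both assertions follow.
\end{proof}

\subsection{Reduction to a block diagonal matrix}

\begin{lemma}\label{lem:bern}
Let $\bm y_1,\dots,\bm y_N$ be any i.i.d.\ vectors in the unit ball of $\R^T$,
and let $\bM=N\,\E\bm y_1\bm y_1^\top$. With probability at least
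$1-2Te^{-(\log^2T)/3}$,
\[
 \Bigl|\lambda_k\Bigl(\sum_i\bm y_i\bm y_i^\top\Bigr)-\lambda_k(\bM)\Bigr|
 \le\frac{\lambda_k(\bM)}{\log T}+\log^3T\qquad\text{for all }k.
\]
\end{lemma}

\begin{proof}
The matrix Bernstein inequality \citep[Theorem~1.4]{tropp} implies the
following. If $\mathbf X_i$ are independent, centered, symmetric $T\times T$
matrices with $\norm{\mathbf X_i}\le1/u$ and
$\norm{\sum\E\mathbf X_i^2}\le1/u$, then
$\Prb(\norm{\sum\mathbf X_i}>\delta)\le2Te^{-u\delta^2/3}$ for $\delta\le1$.
Take $u=\log^4T$, $\delta=1/\log T$, and for $\mathbf X_i$ the centering of
$(\bM+u\mathbf I)^{-1/2}\bm y_i\bm y_i^\top(\bM+u\mathbf I)^{-1/2}$. Then
$\sum\bm y_i\bm y_i^\top-\bM$ lies between $\pm\delta(\bM+u\mathbf I)$ with the
stated probability, and the min-max principle applies.
\end{proof}

Applied under $\Prb_f$, this lemma lets us replace $\bC/b_N$ by
$D\,\E_f\bm y\bm y^\top$, where $\bm y=\bP\bm x/\norm{\bP\bm x}$ is a generic
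row. For a random vector $\bm v$, put
$\snorm{\bm v}=\norm{\E_f\bm v\bm v^\top}^{1/2}$. This is the norm of the
operator $\bm q\mapsto\bm q^\top\bm v$ into $L^2(\Prb_f)$. The singular values
$\lambda_k(\E_f\bm v\bm v^\top)^{1/2}$ of this operator are $1$-Lipschitz with
respect to $\snorm{\cdot}$. Also $\snorm{\bm v}^2\le\E_f\norm{\bm v}^2$, and
$\snorm{\eta\bm v}\le2\snorm{\bm v}$ for any random scalar $\eta$ with
$|\eta|\le2$.

We truncate the memory of the series by putting
\begin{equation}\label{trunc}
 x_t'=z_t\Bigl(\omega\sum_{j=0}^nA_{t-1}\cdots A_{t-j}\Bigr)^{1/2}.
\end{equation}
Then $|x'_t|\le|x_t|$, and $\E(x_t-x'_t)^2\le(1-\omega)^{n+1}$ is smaller than
any power of $1/T$. The sequence $(x_t')$ is $n$-dependent under both $\Prb$
and $\Prb_f$. Let $\bm x'=(x_t')_{1\le t\le T}$ and
$\bm x'_{I}=(x'_t)_{t\in I}$. Define
\[
 \bm v_j=\frac{\sqrt D\,\bm x'_{I_j}}{(T+\norm{\bm x'_{I_j}}^2)^{1/2}},\qquad
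 \bW_j=\E_f\bm v_j\bm v_j^\top,\qquad \bW=\bW_1\oplus\dots\oplus\bW_J .
\]
Vectors and matrices indexed by a window are extended by zeros when needed. By
\eqref{w}, the diagonal entry of $\bW$ at time $t$ is at most $w_t$.

Let $\mathcal D$ be the event that \eqref{dom} holds for $1\le t\le JL$. Then
$\Prb(\mathcal D^c)=O(T^{-2})$. On $\mathcal D$, $\bar u_j<1$ implies
$\Tr\bW_j\le C\bar u_j^2+o(1)$. So, for each $\delta>0$, there is
$\epsilon_\delta>0$, independent of $L$, such that
\begin{equation}\label{large}
 \norm{\bW_j}>\delta\implies\bar u_j>\epsilon_\delta\qquad\text{on }\mathcal D.
\end{equation}
For $B\ge1$, let
$\mathcal D_B=\mathcal D\cap\{\Xi\le B,\ \max_{1\le t\le JL}U_t^2\le Bm\}$. By
\eqref{tails} and Lemma~\ref{lem:Xi}, $\Prb(\mathcal D_B^c)\le C/B$. On
$\mathcal D_B$, we have $U_t^2/m\le Bu_t$ and $\bar u_j\le B$. Hence
\begin{equation}\label{count}
 \max_j\Tr\bW_j\le CB^2,\qquad
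 \#\{j:\bar u_j>\epsilon\}\le B\epsilon^{-p-1}\qquad\text{on }\mathcal D_B .
\end{equation}

Fix $B$, $L$ and $\epsilon\in(0,1)$. Call the window $I_j$, and the times in
it, \emph{hot} if $\bar u_j>\epsilon$, and \emph{cold} otherwise. On
$\mathcal D_B$, the number of hot times is bounded independently of $T$. Let
$\bm v$ be the sum of the $\bm v_j$ over the hot windows.

\begin{lemma}\label{lem:dec}
There is an event $\mathcal G\subset\mathcal D_B$, determined by $f$, with
$\Prb(\mathcal G^c)\le C/B+C\epsilon^{-p-1}/L+o(1)$, on which
\[
 \sqrt D\,\bm y=\eta\bm\mu+\bm v+\bm r .
\]
Here the vector $\bm\mu$ is determined by $f$, the scalar $\eta$ lies in
$[0,2]$, and the following hold uniformly on $\mathcal G$.
\begin{enumerate}
\item[(a)] $\E_f(\eta-1)^2=o(1)$, $\norm{\bm\mu}^2=(\rho_*+o(1))D$, and the
entries of $\bm\mu$ at hot times are $o(1)$.
\item[(b)] $\E_f\norm{\bm v}=O(T^{-c_1})$, where $c_1>0$ does not depend on
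$B,L,\epsilon$, and
$\norm{\E_f\bm v\bm v^\top-\bigoplus_{\mathrm{hot}}\bW_j}=o(1)$.
\item[(c)] $\snorm{\bm r}^2\le CB\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The sample variance.} The three variables
\[
 x_t'1_{x_t'^2\le T^{1/8}},\qquad x_t'^21_{x_t'^2\le T^{1/8}},\qquad
 1_{x_t'^2>T^{1/8}}
\]
are bounded by $T^{1/8}$, and have means $0$, $1-o(1)$ and $o(1)$. Let
$\mathcal E$ be the event that their averages over $1\le t\le T$ are within
$T^{-1/4}$ of these means. Hoeffding's inequality, applied to each residue
class of $t$ modulo $n+1$, gives $\Prb(\mathcal E^c)=O(T^{-3})$. On
$\mathcal E$, the Cauchy--Schwarz inequality gives
$|\sum_tx'_t|\le o(T)+o(\sqrt T)\norm{\bm x'}$. Consequently, uniformly on
$\mathcal E$ and in sets $I$ of at most $3n$ times,
\begin{equation}\label{onE}
 \sum_{t\notin I}x_t'^2\ge(1-o(1))T,\qquad
 \norm{\bP\bm x'}=(1-o(1))\norm{\bm x'} .
\end{equation}

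\emph{The event $\mathcal G$.} We intersect $\mathcal D_B$ with the event
$\{\Xi'\le\epsilon^{p+1}\}$. Then distinct hot windows are more than $n$ apart.
We also require that $I_J$ be cold, and that, with suitable deterministic
$o(\cdot)$ terms,
\begin{gather}
 \Prb_f(\mathcal E^c)\le T^{-2},\qquad
 \E_f\norm{\bm x-\bm x'}^2\le T^{-2},\label{G1}\\
 \E_f\norm{\bm x}^2\le(1+o(1))T,\qquad
 \bigl|\norm{\bP\E_f\bm x}^2-\rho_*T\bigr|\le o(T),\label{G2}\\
 \max_t\E_fx_t^2\le o(T),\qquad
 \sum_t\E_f[x_t^21_{x_t^2>T}]\le o(T),\label{G3}\\
 \max_t\E_f|x_t|^s\le\sqrt m\,T^{-2c_1}.\label{G4}
\end{gather}
Each of these has probability tending to one. For $I_J$, use
$\E u_t^p\le C/T$. For \eqref{G1}, use Markov's inequality; for \eqref{G2}, the
ergodic theorem; and for \eqref{G3}, stationarity and $\E x_0^2<\infty$. For
\eqref{G4}, note that
$\E_f|x_t|^s\le C\sum_ja_t(s/2)\cdots a_{t-j+1}(s/2)$. This sum has finite
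moments of all orders below $\kappa(s/2)$, and $\kappa(s/2)>2\kappa$ by
Lemma~\ref{lem:g}. From now on we work on the resulting event $\mathcal G$.

\emph{Proof of (a).} Let $\hat{\bm x}$ and $\check{\bm x}$ have the entries
$x_t'1_{x_t'^2\le T}$ and $x_t'1_{x_t'^2>T}$ at cold times, and $0$ at hot
times. Put
\[
 \eta=1_{\mathcal E}\sqrt T/\norm{\bP\bm x'},\qquad
 \bm\mu=\sqrt{D/T}\,\bP\E_f\hat{\bm x}.
\]
The lower bound in \eqref{onE}, together with \eqref{G1} and the upper bound on
the mean in \eqref{G2}, gives
\begin{equation}\label{lln}
 \E_f\Bigl|T^{-1}\sum_{t\notin I}x_t'^2-1\Bigr|=o(1)
\end{equation}
uniformly in sets $I$ of at most $3n$ times. The case $I=\emptyset$ yields
$\E_f(\eta-1)^2=o(1)$. By \eqref{G1} and \eqref{G3},
$\E_f\norm{\hat{\bm x}-\bm x}^2=o(T)$, so \eqref{G2} gives the norm of
$\bm\mu$. At a hot time, the entry of $\bP\E_f\hat{\bm x}$ is minus the average
of the entries of $\E_f\hat{\bm x}$. This is bounded by \eqref{G2}, and
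$D/T\to0$.

\emph{Proof of (b).} Since $y/(1+y)\le y^s$, we have
$\norm{\bm v_j}\le\sqrt{\ell/m}\sum_{t\in I_j}|x_t|^s$. So \eqref{G4} gives
the first assertion. The vectors of distinct hot windows are independent under
$\Prb_f$. Hence
\begin{equation}\label{cross}
 \E_f\bigl[\norm{\bm v_j}\norm{\bm v_{j'}}\bigr]
 =\E_f\norm{\bm v_j}\,\E_f\norm{\bm v_{j'}}=o(1),
\end{equation}
which gives the second.

\emph{Proof of (c).} By \eqref{G1} and \eqref{onE},
$\snorm{\sqrt D\bm y-\sqrt{D/T}\,\eta\bP\bm x'}=o(1)$. Also
$\snorm{\bP\bm v-\bm v}=o(1)$, since $\bm v$ has boundedly many nonzero entries
and $\E_f\norm{\bm v}^2=O(1)$. With
$\eta_j=\eta(1+\norm{\bm x'_{I_j}}^2/T)^{1/2}$, we have
\[
 \sqrt{D/T}\,\eta(\bm x'-\E_f\hat{\bm x})-\bm v
 =\sqrt{D/T}\,\eta(\hat{\bm x}-\E_f\hat{\bm x})
 +\sqrt{D/T}\,\eta\check{\bm x}+\sum_{\mathrm{hot}}(\eta_j-1)\bm v_j .
\]
It suffices to bound $\snorm{\cdot}^2$ of each of the three terms on the right
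by $CB\epsilon$. At a cold time, $U_t^2/m=u_t^2\le\epsilon u_t$. By \eqref{dom}
and Lemma~\ref{lem:Xi}, for every interval $I$ of at most $3n$ times,
\begin{equation}\label{cold}
 \sum_{t\in I,\ t\text{ cold}}w_t\le CB\epsilon .
\end{equation}
Let $\bm q$ be a unit vector. By $n$-dependence, \eqref{w} and \eqref{cold},
\[
 \frac DT\Var_f(\bm q^\top\hat{\bm x})
 \le\frac DT\sum_{|t-t'|\le n}
 \frac{q_t^2\,\E_f\hat x_{t'}^2+q_{t'}^2\,\E_f\hat x_t^2}{2}\le CB\epsilon .
\]
This bounds the first term. For the second, $\eta^2\norm{\bm x'}^2\le2T$ and
the Cauchy--Schwarz inequality give
\[
 \frac DT\E_f(\eta\bm q^\top\check{\bm x})^2
 \le2D\sum_{t\text{ cold}}q_t^2\,\Prb_f(x_t'^2>T)\le CB\epsilon .
\]
For the third, fix a hot $I_j$ and write
$\norm{\bm x'}^2=\norm{\bm x'_{I_j}}^2+X_1+X_2$. Here $X_1$ collects the times
outside $I_j$ at distance at most $n$ from it, which are all cold. The
remainder $X_2$ is independent of $\bm v_j$ under $\Prb_f$. By \eqref{onE},
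$0\le\eta_j\le2$ and
\[
 (\eta_j-1)^2\le1_{\mathcal E^c}+C\min(X_1/T,1)+C|X_2/T-1|+o(1).
\]
Multiply by $\norm{\bm v_j}^2$ and take $\E_f$. For the first two summands, use
$\norm{\bm v_j}^2\le D$, \eqref{G1}, \eqref{w} and \eqref{cold}. For the
others, use independence, \eqref{lln} and \eqref{count}. We obtain
$\E_f\norm{(\eta_j-1)\bm v_j}^2\le CB\epsilon$. So the diagonal blocks of the
second moment matrix of the third term have norm at most $CB\epsilon$. Its
off-diagonal blocks are $o(1)$ by \eqref{cross}, and their number is bounded.
This proves (c).
\end{proof}

\begin{lemma}\label{lem:compare}
We have $\lambda_1(\bC)/N\toP\rho_*$, and for every $\delta>0$,
\[
 \lim_{L\to\infty}\limsup_{N\to\infty}
 \Prb\Bigl(\sup_{k\ge1}\bigl|\sqrt{\lambda_{k+1}(\bC)/b_N}
 -\sqrt{\lambda_k(\bW)}\bigr|>\delta\Bigr)=0 .
\]
\end{lemma}

\begin{proof}
On $\mathcal G$, put
\[
 \bm v^\circ=\Bigl(\mathbf I-\frac{\bm\mu\bm\mu^\top}{\norm{\bm\mu}^2}\Bigr)
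 \Bigl(\bm v-\eta\,\frac{\E_f[\eta\bm v]}{\E_f\eta^2}\Bigr).
\]
By Lemma~\ref{lem:dec}(a),(b), $\snorm{\bm v-\bm v^\circ}=o(1)$. Since
$\E_f[\eta\bm v^\circ]=\bm0$ and $\bm\mu^\top\bm v^\circ=0$, the second moment
matrix of $\eta\bm\mu+\bm v^\circ$ is the orthogonal sum of
$(\E_f\eta^2)\bm\mu\bm\mu^\top$ and $\E_f\bm v^\circ\bm v^{\circ\top}$. The
former has the single nonzero eigenvalue $(\rho_*+o(1))D\to\infty$, while the
latter is bounded. The cold blocks of $\bW$ have norm at most $CB\epsilon$ by
\eqref{cold}. Therefore, by Lemma~\ref{lem:dec}(b),(c),
$\lambda_1(\E_f\bm y\bm y^\top)=\rho_*+o(1)$ and
\[
 \sup_{k\ge1}\bigl|\lambda_{k+1}(D\,\E_f\bm y\bm y^\top)^{1/2}
 -\lambda_k(\bW)^{1/2}\bigr|\le C\sqrt{B\epsilon}.
\]
By Lemma~\ref{lem:bern}, \eqref{count} and $\log^3T=o(b_N)$, these statements
carry over to $\bC$ outside an event of probability $o(1)$. Now choose $B$
large, then $\epsilon$ small, and then $L$ large.
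\end{proof}

This proves Theorem~\ref{thm:main}\,(\ref{m1}).

\subsection{Limiting distribution of the eigenvalues}

Let $\varphi$ be a test function that vanishes on $[0,\delta]$, and write
$\Omega(\mathbf B)=1-e^{-\Tr\varphi(\mathbf B)}$.

\begin{lemma}\label{lem:one}
For fixed $L$, we have $J\,\E\,\Omega(\bW_1)\to\Psi_L(\varphi)<\infty$.
\end{lemma}

\begin{proof}
Under $\Prb_f$, $h_1$ and $\bm\xi$ are independent. Hence
\[
 \bW':=D\,\E_f\frac{h_1\bm\xi\bm\xi^\top}{T+h_1\norm{\bm\xi}^2}
 =\E_f\Bigl[R_1(\norm{\bm\xi}^2)\frac{\bm\xi\bm\xi^\top}{\norm{\bm\xi}^2}\Bigr].
\]
The function $R_1(\cdot)$ is independent of $f_1,\dots,f_L$, which determine
the $\Prb_f$-law of $\bm\xi$. Put $Y=\E_f(1+\norm{\bm\xi}^2)$. Then
$\norm{\bW'}\le R_1Y$ and $\norm{\bK_L}\le Y$.

Fix $f_1,\dots,f_L$. Only the event $R_1>\delta/Y$ contributes to
$\Omega(\bW')$. Given this event, Lemma~\ref{lem:tail} shows that $R_1$ has a
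Pareto limit, and that $R_1(v)/R_1\to v^s$ in probability for each $v$. As
$R_1(v)/R_1\le1+v$, dominated convergence gives $\bW'/R_1\to\bK_L$ in
conditional probability. Thus
\[
 T\,\E[\Omega(\bW')\mid f_1,\dots,f_L]\to
 c_*\int_0^\infty\Omega(y\bK_L)\,\kappa y^{-\kappa-1}\,dy .
\]
By \eqref{Rbound}, the left side is at most $C(1+(Y/\delta)^{3\kappa})$, which
is integrable. So $J\,\E\,\Omega(\bW')\to\Psi_L(\varphi)<\infty$. The same
bound gives $\Prb(\norm{\bW'}>\delta/2)=O(1/T)$.

It remains to replace $\bW'$ by $\bW_1$. For $1\le t\le L$, the recursion for
$h_t$ shows that $|x_t-\sqrt{h_1}\xi_t|$ is bounded by a fixed polynomial in
$|z_1|,\dots,|z_L|$. The map $\bm u\mapsto\bm u/(T+\norm{\bm u}^2)^{1/2}$ is
$T^{-1/2}$-Lipschitz, and $D/T=O(T^{-\theta/2})$. By Markov's inequality, also
applied to $\E_f(x_t-x'_t)^2$, the square roots of the eigenvalues of $\bW_1$
and $\bW'$ differ by $o(1)$ outside an event of probability $o(1/T)$. Since
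$y\mapsto\varphi(y^2)$ is uniformly continuous,
$\E|\Omega(\bW_1)-\Omega(\bW')|=o(1/T)$.
\end{proof}

\begin{proposition}[{\citealp[Theorem~1]{AGG}}]\label{prop:AGG}
Let $\iota_1,\dots,\iota_J$ be indicator variables. Suppose that each $\iota_j$
is independent of the family $\{\iota_{j'}:j'\ne j,\ j'\not\sim j\}$. Then
\[
 \Bigl|\Prb\Bigl(\sum_j\iota_j=0\Bigr)-e^{-\sum_j\E\iota_j}\Bigr|
 \le\sum_j(\E\iota_j)^2
 +\sum_{j\sim j'}\bigl(\E\iota_j\,\E\iota_{j'}+\E[\iota_j\iota_{j'}]\bigr).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(\ref{m2})]
(a) \emph{Convergence.} Given $f$, let the $\iota_j$ be independent indicators
with means $\Omega(\bW_j)$. The matrix $\bW_j$ depends only on the $f_t$ in
$I_j$ and at the $n$ preceding times, so Proposition~\ref{prop:AGG} applies. By
Lemma~\ref{lem:one}, the products of expectations sum to $O(n/T)$. By
\eqref{large} and Lemma~\ref{lem:Xi},
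$\sum_{j\sim j'}\E[\iota_j\iota_{j'}]\le C\epsilon_\delta^{-p-1}/L+o(1)$. Hence
\[
 \limsup_{N\to\infty}\bigl|\E e^{-\Tr\varphi(\bW)}-e^{-\Psi_L(\varphi)}\bigr|
 \le C\epsilon_\delta^{-p-1}/L .
\]
By \eqref{large} and \eqref{count}, on $\mathcal D_B$ both $\norm{\bW}$ and the
number of eigenvalues of $\bW$ above any fixed positive level are bounded
independently of $N$ and $L$. So Lemma~\ref{lem:compare} yields
\[
 \lim_{L\to\infty}\limsup_{N\to\infty}
 \Bigl|\E\exp\Bigl(-\sum_{k\ge2}\varphi(\lambda_k(\bC)/b_N)\Bigr)
 -e^{-\Psi_L(\varphi)}\Bigr|=0 .
\]
The first term does not depend on $L$, and the second does not depend on $N$.
Therefore both converge to a common limit $e^{-\Psi(\varphi)}$.

The same bounds show that the point processes $\{\lambda_k(\bC)/b_N:k\ge2\}$ on
$(0,\infty]$ are tight, and that $\lambda_2(\bC)/b_N$ is tight. Laplace
functionals of test functions determine the law of a point process on
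$(0,\infty]$. So these processes converge in distribution to a process without
points at $\infty$, and the ordered points converge jointly. Call the limit
points $\Lambda_1\ge\Lambda_2\ge\cdots$, followed by zeros if they are finite
in number.

(b) \emph{The law of $\Lambda_1$.} A change of variable gives
$\Psi(\varphi(\cdot/y))=y^{-\kappa}\Psi(\varphi)$. Let $\varphi$ vanish on
$[0,1]$ and increase to $\infty$ on $(1,\infty)$. We get
$\Prb(\Lambda_1\le y)=\exp(-Hy^{-\kappa})$, where $H$ is the supremum of
$\Psi(\varphi)$ over the test functions that vanish on $[0,1]$. It is finite
because $\Lambda_1<\infty$. Put $H_L=c_*\E\norm{\bK_L}^\kappa/L$. For these
$\varphi$, we have $\Psi_L(\varphi)\le H_L$. If moreover $\varphi\ge B$ on
$[1+1/B,\infty)$, then $\Psi_L(\varphi)\ge(1-e^{-B})(1+1/B)^{-\kappa}H_L$.
Hence $H_L\to H$.

(c) \emph{Positivity.} Let $n_j$ be the number of $t\in I_j$ with
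$D\,\E_f[x_t'^2/(T+x_t'^2)]>1$. Lemma~\ref{lem:one} for windows of length one
gives $\E\sum_jn_j\ge c$. On $\mathcal D$, each such $t$ has $w_t>1$ and so
$u_t\ge c$. Thus $n_j^2\le C\bar u_j^{\,p+1}$ on $\mathcal D$, and
$\E\sum_jn_j^2\le C$. By the Cauchy--Schwarz inequality,
$\sum_j\Prb(n_j\ge1)\ge c_2$ for a constant $c_2>0$ independent of $L$.

Suppose that $\mathcal D$ occurs, $n_j\ge1$ and $\norm{\bW_j}\le\delta'\le1$.
Then
\[
 1<\Tr\bW_j\le\sum_{t\in I_j}\min(\delta',w_t)
 \le\sqrt{\delta'}\sum_{t\in I_j}\min(1,w_t)^{1/2}
 \le C\sqrt{\delta'}\,\bar u_j+o(1).
\]
By Lemma~\ref{lem:Xi}, the expected number of such $j$ is at most
$C\delta'^{(p+1)/2}$. Therefore $J\,\Prb(\norm{\bW_1}>\delta')\ge c_2/2$ for
some $\delta'>0$ independent of $L$. By Lemma~\ref{lem:one}, $\Psi(\varphi)>0$
if $\varphi\ge1$ on $[\delta',\infty)$. So $H>0$, and by (b), $\Lambda_1>0$
almost surely.

Finally, by the scaling of $\Psi$, the limit process has the same law as the
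union of $k$ independent copies of itself, each multiplied by $k^{-1/\kappa}$.
Each copy has a point, so $\Lambda_k>0$ almost surely.
\end{proof}

\subsection{The eigenvectors}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(\ref{m3})]
Work on $\mathcal G$. Apply Lemma~\ref{lem:dec} to each series, divide by
$\sqrt N$, and stack the rows. This gives
\[
 \bY/\sqrt{b_N}=\bm\eta\bm\mu^\top+\mathbf V+\mathbf R,
\]
where $\norm{\bm\eta-N^{-1/2}[1,\dots,1]^\top}=o_P(1)$ and
$\norm{\mathbf V}=O_P(1)$. Each of $\sqrt D\bm y$, $\eta\bm\mu$ and $\bm v$ has
Euclidean norm $O(\sqrt D)$, hence so has $\bm r$. Lemma~\ref{lem:bern},
applied to a multiple of $\bm r/\sqrt D$, gives
$\norm{\mathbf R}^2\le CB\epsilon+o_P(1)$. Since $\norm{\bm\mu}\to\infty$, the
assertion on $\bm u_1$ follows.

Let $\mathbf V'$ keep the rows of $\mathbf V$ for which $\norm{\bm v}>1$, and
be zero elsewhere. The conditional mean of the squared Frobenius norm of
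$\mathbf V-\mathbf V'$ is at most $\E_f\norm{\bm v}=o(1)$. The conditional mean
of the number of nonzero rows of $\mathbf V'$ is at most
$N\E_f\norm{\bm v}=O(N^{1-c_1})$. For fixed $k\ge2$, let $\bm q$ be the right
singular vector of $\bY$ that belongs to $\bm u_k$. Then
\[
 \sqrt{\lambda_k(\bC)/b_N}\,\bm u_k
 =(\bm\mu^\top\bm q)\bm\eta+\mathbf V'\bm q+\mathbf R\bm q+o_P(1).
\]
Take the inner product with $\bm u_1$. The left side gives zero. Since
$\mathbf V'\bm q$ has $o_P(N)$ nonzero entries, it gives $o_P(1)$. So
$|\bm\mu^\top\bm q|\le\norm{\mathbf R}+o_P(1)$. Hence $\bm u_k$ is within
$(C\sqrt{B\epsilon}+o_P(1))\sqrt{b_N/\lambda_k(\bC)}$ of a vector with at most
$N^{1-c_1/2}$ nonzero entries, outside an event of probability $o(1)$. By
assertion (\ref{m2}), $b_N/\lambda_k(\bC)$ is tight. Choosing $B$ large, then
$\epsilon$ small, and then $L$ large completes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{proof:cor}

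The threshold \eqref{edge} is bounded by a constant, and $\MP_{Q,\nu}$ has
unbounded support by Theorem~\ref{thm:bulk}. This gives the first assertion. By
Theorem~\ref{thm:main}, $\lambda_k(\bC)/\log N\toP\infty$ for every fixed $k$,
which gives the second.

Each of the three criteria minimizes $\log V(k)+k\pi_N$, where
$V(k)=N^{-1}\sum_{j>k}\lambda_j(\bC)\le1$ and $\pi_N=O(N^{-1}\log N)$. Since
$\log V(k-1)-\log V(k)\ge\lambda_k(\bC)/N$, the criterion is strictly
decreasing on $0\le k\le k_{\max}$ with probability tending to one.

Finally, $\lambda_1(\bC)/\lambda_2(\bC)\toP\infty$ because $b_N=o(N)$. For
$k\ge2$, the ratio $\lambda_k(\bC)/\lambda_{k+1}(\bC)$ converges in
distribution to $\Lambda_{k-1}/\Lambda_k<\infty$. \qed

\section{Proof of Theorem~\ref{thm:bulk}}\label{proof:bulk}

\subsection{Existence of the limiting spectral distribution}

We state the following result for the $N\times N$ Gram matrix, which has the
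same nonzero eigenvalues as the $T\times T$ matrix of the original formulation,
up to the factor $N/T$.

\begin{proposition}[{\citealp[Theorem~1.1]{BZ}}]\label{prop:BZ}
Let $\bm g_1,\dots,\bm g_N\in\R^T$ be i.i.d.\ and centered. Suppose that their
covariance matrix has bounded norm and limiting spectral distribution $\nu$.
Suppose also that $\Var(\bm g_1^\top\mathbf B\bm g_1)=o(T^2)$ for all
deterministic matrices $\mathbf B$ of bounded norm. Then the empirical spectral
distribution of $T^{-1}[\bm g_i^\top\bm g_j]_{i,j}$ converges weakly to
$\MP_{Q,\nu}$ in probability.
\end{proposition}

For a fixed integer $k$, let $x_t^{(k)}$ be \eqref{trunc} with $k$ in place of
$n$, clipped to $[-k,k]$. Then $\epsilon_k^2:=\E(x_0-x_0^{(k)})^2\to0$ as
$k\to\infty$. Let $\mathbf X^{(k)}$ be the corresponding $N\times T$ data
matrix, and $\bG^{(k)}$ the covariance matrix of one of its rows given $f$.

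The matrix $\bG^{(k)}$ is banded, and its entries are bounded stationary
functions of $f$. By the ergodic theorem, the normalized traces of all its
powers converge almost surely to constants. So it has a deterministic limiting
spectral distribution $\nu_k$. Under $\Prb_f$, the rows of
$\mathbf X^{(k)}-\E_f\mathbf X^{(k)}$ are i.i.d., with bounded $k$-dependent
entries. A fourth cumulant of these entries vanishes unless its four times have
diameter at most $3k$. Hence the variance in Proposition~\ref{prop:BZ} is
$O(T)$. As $\E_f\mathbf X^{(k)}$ has rank at most one, the spectral
distribution of $T^{-1}\mathbf X^{(k)}\mathbf X^{(k)\top}$ converges to
$\MP_{Q,\nu_k}$ in probability.

Measure the distance between two distributions on $[0,\infty)$ by the bounded
Lipschitz distance between their images under the square root. This metric is
complete and metrizes weak convergence. By Mirsky's inequality, the $\ell^2$
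distance between the singular values of two operators is at most their
Hilbert--Schmidt distance. Apply this to $\bm q\mapsto\bm q^\top(\bm x-\E_f\bm x)$
and its analogue for $\bm x^{(k)}$. The expected distance between $F^{\bG}$ and
$F^{\bG^{(k)}}$ is then at most $\epsilon_k$. By the $L^1$ ergodic theorem and
$\E\bar x^2=1/T$, where $\bar x$ is the sample average,
\[
 \E\norm{\bm y-\bm x/\sqrt T}^2
 =\E\bigl(1-\norm{\bP\bm x}/\sqrt T\bigr)^2+\E\bar x^2\to0 .
\]
So the expected distance between $F^{\bC}$ and the spectral distribution of
$T^{-1}\mathbf X^{(k)}\mathbf X^{(k)\top}$ is at most $\epsilon_k+o(1)$.

It follows that $(\nu_k)$ and $(\MP_{Q,\nu_k})$ are Cauchy sequences, and that
$F^{\bG}$ and $F^{\bC}$ converge in probability to their limits. Call the first
limit $\nu$. The integrand of \eqref{MPeq} is continuous in $(y,G)$ on
$[0,\infty]\times\{\operatorname{Im}G>0\}$. So \eqref{MPeq} passes to the
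limit, and the second limit is $\MP_{Q,\nu}$.

\subsection{Tail of the limiting spectral distribution}

In this subsection, $\kappa=\kappa(1)$, $a_t=\E_fA_t$ and $Z_t=\E_fh_t$. Since
$Z_{t+1}=\omega+a_tZ_t$, Proposition~\ref{prop:goldie} shows that
$y^\kappa\Prb(Z_0>y)$ has a positive finite limit.

For $t<t'$, write $h_{t'}=h^\circ+A_{t+1}\cdots A_{t'-1}h_{t+1}$, where
$h^\circ\ge0$ depends only on innovations after time $t$. Then
$z_{t'}\sqrt{h^\circ}$ is independent of $x_t$ under $\Prb_f$. Moreover,
$\alpha(x_{t'}-z_{t'}\sqrt{h^\circ})^2\le A_{t+1}\cdots A_{t'}h_{t+1}$ and
$\alpha x_t^2\le h_{t+1}$. The Cauchy--Schwarz inequality gives
\[
 |\Gamma_{tt'}|\le\alpha^{-1}Z_{t+1}(a_{t+1}\cdots a_{t'})^{1/2}
 \qquad(t\le t').
\]
The two random factors are independent. With $\varrho_1=\E a_0^{\kappa/2}<1$,
we get $\Prb(|\Gamma_{0d}|>y)\le Cy^{-\kappa}\varrho_1^{|d|}$ for
$d\in\mathbb Z$. A union bound with weights proportional to
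$\varrho_1^{|d|/(2\kappa)}$ gives
$\Prb(\sum_d|\Gamma_{0d}|>y)\le Cy^{-\kappa}$. Delete from $\bG$ the rows and
columns whose absolute sum exceeds $y$. What remains has norm at most $y$. By
interlacing,
\begin{equation}\label{nuup}
 \E[1-F^{\bG}(y)]\le Cy^{-\kappa},\qquad\text{and hence}\qquad
 \nu(y,\infty)\le Cy^{-\kappa}.
\end{equation}

Conditioning on $h_t$ shows that $\Gamma_{tt}\ge(1-\rho)Z_t$. By convexity,
$\sum_k(\lambda_k(\bG)-y)_+\ge\sum_t(\Gamma_{tt}-y)_+$. Divide by $T$ and take
expectations. By \eqref{nuup} and $\kappa>1$, we may pass to the limit:
\[
 \int_y^\infty\nu(u,\infty)\,du\ge\E\bigl((1-\rho)Z_0-y\bigr)_+
 \ge cy^{1-\kappa}\qquad(y\ge1).
\]
For any $B>1$, the left side is at most $By\,\nu(y,\infty)+C(By)^{1-\kappa}$.
Taking $B$ large gives $\nu(y,\infty)\ge cy^{-\kappa}$ for $y\ge1$.

We transfer these bounds to $\MP_{Q,\nu}$ through the matrix of
Proposition~\ref{prop:SB}, using the limits of the extreme singular values of
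Gaussian matrices. Its terms with $d_t\le y$ sum to a matrix of norm at most
$y((1+Q^{-1/2})^2+o(1))$. The number of other terms is
$(Q\nu(y,\infty)+o(1))N$. If $Q\nu(y,\infty)\le1/4$, their sum has that many
nonzero eigenvalues, each at least $y(1/(4Q)-o(1))$. Therefore, for large $y$,
\[
 1-\MP_{Q,\nu}\bigl((1+Q^{-1/2})^2y\bigr)\le Q\nu(y,\infty)
 \le1-\MP_{Q,\nu}\bigl(y/(5Q)\bigr).
\]
The bounds on $\nu(y,\infty)$ now give the tail asserted in
Theorem~\ref{thm:bulk}. \qed

\end{document}
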